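# Limited Memory Bundle Method for Nonsmooth Optimization: an $\varepsilon^{-5/2}$ Lower Bound in Two Variables

Claude

*Autonomous unpublished manuscript*

We study how many iterations the limited memory bundle method of Haarala, Miettinen, and Mäkelä needs to pass its stopping test with tolerance $\varepsilon$. For every memory size, all admissible parameters, all deterministic step size rules, and every small $\varepsilon$, we construct a smooth Lipschitz function of two variables that requires $\Omega(\varepsilon^{-5/2})$ iterations. This order is exact for runs with bounded matrices. For such runs, changing one test in the line search lowers the bound to $O(\varepsilon^{-2})$ when the locality exponent is at least two.

**Keywords:** Nondifferentiable programming, bundle methods, limited memory methods, worst-case complexity, lower bounds.

## 1 Introduction

We consider the problem

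$$\begin{cases}\text{minimize} & f(\mathbf x)\\ \text{subject to} & \mathbf x\in\mathbb R^n,\end{cases}\tag{1}$$

where $f$ has Lipschitz constant $L$, is not necessarily convex, and satisfies $f(\mathbf x_1)-\inf f\le\Delta$ at the starting point.

The limited memory bundle method [8, 9] combines limited memory BFGS and SR1 matrices with a line search and an aggregation procedure based on those of Vlček and Lukšan [15]. The analysis in [8] ends with the remark that the method stops after finitely many iterations if its tolerance $\varepsilon$ is positive. We ask how far this remark can be strengthened, and whether a larger memory helps.

Iteration bounds for bundle methods are best understood in the convex case. Kiwiel [11] and Díaz and Grimmer [7] obtain them by estimating the serious steps and the null steps between them separately. For nonconvex Lipschitz functions, Zhang et al. [16] find a convex combination of norm at most $\eta$ of subgradients taken within distance $\delta$, using $O(\Delta L^2\delta^{-1}\eta^{-3})$ randomized oracle calls. Davis et al. [6] obtain a better order in low dimension, and Kong and Lewis [12] analyze a deterministic variant. Kornowski [13] proves oracle lower bounds with functions whose dimension grows with the accuracy. We know of no published iteration bound, upper or lower, for the method of [8].

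We prove three results.

1. For every $n\ge2$, every memory size, all deterministic step size rules, and all sufficiently small $\varepsilon$, some $C^\infty$ function forces $c_0\kappa\Delta L^3\varepsilon^{-5/2}$ iterations (Theorem 5). Here $c_0$ is an absolute constant and $\kappa$ is the interpolation parameter of the line search. The function depends on $\varepsilon$ and on the rules. No assumption is made on the matrices.
2. As long as the matrices are bounded in the sense of (9) below, the method takes $O(\Delta L^2(L+\gamma)\varepsilon^{-5/2})$ iterations, where $\gamma$ is the distance measure parameter (Theorem 6). The matrices in our example satisfy (9).
3. One test for short serious steps can be tightened without losing finite termination of the line search under the usual semismoothness hypothesis. Under (9), the exponent then becomes $\max\{2,\,3/2+1/\omega\}$, where $\omega$ is the locality exponent. It is exact for $\gamma>0$ and $1\le\omega<2$ (Theorem 7).

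The exponent $5/2$ arises as follows. The line search accepts serious steps of length about $\varepsilon$, which gain only about $\varepsilon^{3/2}$. Each such step discards the aggregate subgradient, and rebuilding it takes about $1/\varepsilon$ null steps. The count agrees with that of [16] for $\delta=\varepsilon/L$ and $\eta=\sqrt\varepsilon$, whatever $\omega$ is. The difficulty is to sustain this behavior in the plane, against matrices that keep being updated and without returning too close to earlier trial points.

We use a resisting oracle [14] and interpolate its answers, as in the slow examples of Cartis, Gould, and Toint [5]. The null steps produce a zigzag of the kind known from the Frank–Wolfe method [4]. The degeneration of limited memory BFGS on nonsmooth functions was analyzed in another setting by Asl and Overton [1].

Section 2 recalls the method. Section 3 contains the example, Section 4 the upper bounds and the modified line search, and Section 5 some open questions.

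## 2 Limited Memory Bundle Method

We recall the method of [8], which we take in exact arithmetic. The index $m$ denotes the first iteration at the current basic point.

**Algorithm 1.** (Limited Memory Bundle Method).

*Data:* $\varepsilon>0$, $C>0$, $\varrho\in(0,1/2)$, $0<t_{min}<1<t_{max}$, $\gamma\ge0$, $\omega\ge1$, and a memory size $m_c\ge3$. Start with $k=1$ and $\boldsymbol\xi_1\in\partial f(\mathbf x_1)$.

*Step 1:* (*Reset.*) Set $m=k$, $\tilde{\boldsymbol\xi}_k=\boldsymbol\xi_k$, and $\tilde\beta_k=0$.

*Step 2:* (*Direction.*) Let $\hat D_k$ be $I$ if $k=1$, the BFGS matrix if $k=m>1$, and the SR1 matrix if $k>m$. Use the correction $D_k=\hat D_k+\varrho I$ if $\tilde{\boldsymbol\xi}_k^T\hat D_k\tilde{\boldsymbol\xi}_k<\varrho\|\tilde{\boldsymbol\xi}_k\|^2$, or if it was used at an iteration $j$ with $m<j<k$. Otherwise, set $D_k=\hat D_k$. Set $\mathbf d_k=-D_k\tilde{\boldsymbol\xi}_k$.

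*Step 3:* (*Stopping test.*) Set
$$w_k=\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k+2\tilde\beta_k,\qquad q_k=\tfrac12\|\tilde{\boldsymbol\xi}_k\|^2+\tilde\beta_k.$$
Stop if both are less than $\varepsilon$.

*Step 4:* (*Line search.*) Set $\theta_k=\min\{1,C/\|\mathbf d_k\|\}$. Obtain $\mathbf s_k$, $\boldsymbol\xi_{k+1}$, and $\beta_{k+1}$ from the last trial of Algorithm 2, and set $\mathbf u_k=\boldsymbol\xi_{k+1}-\boldsymbol\xi_m$. After a serious step, set $\mathbf x_{k+1}=\mathbf x_k+\mathbf s_k$, increase $k$, and go to Step 1.

*Step 5:* (*Aggregation.*) Over the unit simplex, minimize $Q(\lambda_1,\lambda_2,\lambda_3)=\mathbf g^TD_k\mathbf g+2\bar\beta$, where
$$\mathbf g=\lambda_1\boldsymbol\xi_m+\lambda_2\boldsymbol\xi_{k+1}+\lambda_3\tilde{\boldsymbol\xi}_k,\qquad \bar\beta=\lambda_2\beta_{k+1}+\lambda_3\tilde\beta_k.$$
Let $(\tilde{\boldsymbol\xi}_{k+1},\tilde\beta_{k+1})$ be the resulting $(\mathbf g,\bar\beta)$. Set $\mathbf x_{k+1}=\mathbf x_k$, increase $k$, and go to Step 2.

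**Algorithm 2.** (Line Search). The index $k$ is omitted.

*Data:* Positive parameters with $\varepsilon_L<\varepsilon_T$ and $\varepsilon_T+\varepsilon_A<\varepsilon_R<1/2$, a number $\kappa\in(0,1/2)$, and an integer $int_{max}\ge0$. Choose $t\in[t_{min},t_{max})$, and set $t_A=0$ and $t_U=t$.

*Step 1:* (*Trial.*) For $\mathbf s=t\theta\mathbf d$, compute $f(\mathbf x+\mathbf s)$, $\boldsymbol\xi\in\partial f(\mathbf x+\mathbf s)$, and
$$\beta=\max\{|f(\mathbf x)-f(\mathbf x+\mathbf s)+\mathbf s^T\boldsymbol\xi|,\ \gamma\|\mathbf s\|^\omega\}.$$
If $f(\mathbf x+\mathbf s)\le f(\mathbf x)-\varepsilon_T\theta tw$, set $t_A=t$. Otherwise, set $t_U=t$.

*Step 2:* (*Serious step.*) End with a serious step if $f(\mathbf x+\mathbf s)\le f(\mathbf x)-\varepsilon_L\theta tw$ and
$$t\ge t_{min}\qquad\text{or}\qquad\beta>\varepsilon_A\theta w.\tag{2}$$

*Step 3:* (*Extra interpolation.*) Go to Step 5 if $f(\mathbf x+\mathbf s)>f(\mathbf x)$, $k>m$, and this jump has been made fewer than $int_{max}$ times in the present search.

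*Step 4:* (*Null step.*) End with a null step if $-\beta+\theta\mathbf d^T\boldsymbol\xi\ge-\varepsilon_R\theta w$.

*Step 5:* (*Interpolation.*) Choose $t\in[t_A+\kappa(t_U-t_A),\,t_U-\kappa(t_U-t_A)]$ and go to Step 1.

The two choices of $t$ are the *step size rules*. They are *deterministic* if they are functions of the information computed so far.

The *memory* is the list of the most recently stored pairs $(\mathbf s,\mathbf u)$, at most $m_c$ in number. The SR1 matrix is obtained from $I$ by applying the update

$$G_+=G-\frac{(G\mathbf u-\mathbf s)(G\mathbf u-\mathbf s)^T}{\mathbf u^T(G\mathbf u-\mathbf s)}\tag{3}$$

for each pair, oldest first. The BFGS matrix is obtained from $\vartheta I$, where $\vartheta=\mathbf s^T\mathbf u/\mathbf u^T\mathbf u$ for the newest pair, by at most $m_c+1$ updates

$$G_+=V^TGV+\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf u},\qquad V=I-\frac{\mathbf u\mathbf s^T}{\mathbf s^T\mathbf u}.\tag{4}$$

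When the denominators are nonzero, these recursions give the compact matrices used in [8] (see [3]).

A pair is eligible for storage if

$$\mathbf d_k^T\mathbf u_k+\tilde{\boldsymbol\xi}_k^T\mathbf s_k>0,\tag{5}$$

and, after a serious step, also $\mathbf s_k^T\mathbf u_k>0$. How the BFGS update treats an ineligible pair will not matter here.

An eligible pair is stored, subject to one *monotonicity test*. The test applies after a null step with $k>m$, if the updated memory would contain $m_c$ pairs. It cancels the update if $\tilde{\boldsymbol\xi}_{k+1}^T(\hat D_{k+1}-\hat D_k)\tilde{\boldsymbol\xi}_{k+1}$ would be positive.

## 3 Worst-Case Example

We first define an oracle that answers the queries of Algorithm 1. We then show that it keeps the matrices close to $\varrho I$ (Lemma 1), that it makes the null steps slow (Lemma 2), and that its function values allow short serious steps (Lemma 3). Lemma 4 combines these facts in an induction, and Theorem 5 turns the answers into a smooth function.

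Throughout this section, $\varepsilon$ is sufficiently small. The constants in $O(\cdot)$ and the positive constants $c$ may depend on the parameters of the method, including $m_c$. They do not depend on $\varepsilon$, on $k$, or on the step size rules. We put $b=\varepsilon_R/100$ and fix a length $\sigma=\sigma(\varepsilon)$ with

$$\sigma\ge9\varepsilon,\qquad \sigma/\sqrt\varepsilon\to0.$$

Theorem 5 uses $\sigma=9\varepsilon$.

We take $\mathbf x_1=\mathbf 0$. All vectors will lie in the plane of the first two coordinates. The matrices leave this plane invariant, and we identify them with their restrictions to it.

A *cycle* consists of all iterations with the same basic point. The cycles are numbered $0,1,\dots$, and cycle $i$ has basic point $\mathbf z_i$ with value $F_i$. In cycle $i$, angles are measured from the first axis, counterclockwise for even $i$ and clockwise for odd $i$. The unit vector with angle $\alpha$ is $\mathbf e(\alpha)$. We write

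$$h_k=\|\tilde{\boldsymbol\xi}_k\|,\qquad \alpha_k=\text{the angle of }-\tilde{\boldsymbol\xi}_k,\qquad \mathbf v_k=\mathbf d_k/\|\mathbf d_k\|,$$

and $\mathbf p_k$ is a unit vector in the plane orthogonal to $\mathbf v_k$.

**Algorithm 3.** (Oracle).

*Step 0:* At $\mathbf x_1$, return $F_0=0$ and $\boldsymbol\xi_1=-3\sqrt\varepsilon\,\mathbf e(60^\circ)$. Give this point the label $F_0$.

*Step 1:* (*Type.*) Iteration $k$ is of type S if $\alpha_k\le60^\circ$. Otherwise, it is of type A if $k=m$ and of type B if $k>m$.

For type B, choose the sign of $\mathbf p_k$ as follows. If $h_k>3\sqrt\varepsilon$, adding a small positive multiple of $\mathbf p_k$ to $\tilde{\boldsymbol\xi}_k$ should move $\alpha_k$ toward $65^\circ$ (either way if $\alpha_k=65^\circ$). If $h_k\le3\sqrt\varepsilon$, it should decrease $\alpha_k$.

*Step 2:* (*Final trial.*) For type S, the *final trial* is the first one with $\|\mathbf s\|\le\sigma/\kappa$. For types A and B, it is the first one with $\|\mathbf s\|\le\varepsilon^2$ at which Step 3 of Algorithm 2 does not jump.

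*Step 3:* (*Values.*) Give each trial point $\mathbf y$ of cycle $i$ the label $F(\mathbf y)=F_i$, except that the final trial of type S gets the label $F_{i+1}=F_i-\varepsilon_L\theta_ktw_k$. Return the value
$$\Phi(\mathbf y)=\max_{\mathbf y'}\{F(\mathbf y')-5\|\mathbf y-\mathbf y'\|\},$$
where $\mathbf y'$ runs over all points labeled so far, including $\mathbf y$.

*Step 4:* (*Gradients.*) At a trial that is not final, return $-2\mathbf v_k$. At the final trial, return

$$\boldsymbol\xi(\ell)=\begin{cases}b\,\boldsymbol\xi_m+\ell\,\mathbf p_k,& \ell\in[0,b/100],&\text{type A},\\ \ell\,\mathbf p_k,&\ell\in[1,2],&\text{type B},\\ -\mathbf e(-65^\circ)+\ell\,\mathbf p_k,&\ell\in[0,1/100],&\text{type S},\end{cases}$$

with $\ell$ chosen as in Lemma 4.

The labels never increase, so adding new points does not change $\Phi$ at old ones. Hence all returned values are values of one $5$-Lipschitz function.

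We call a pair *admissible* if

$$0<\|\mathbf s\|\le\sigma/\kappa,\qquad\|\mathbf u\|\le4,\qquad\mathbf s^T\mathbf u\ge\|\mathbf s\|/2.$$

A *tail* of the memory is a list $W$ of its most recent pairs, possibly empty. We write $G_W$ for the matrix obtained from $I$ by (3) with the pairs of $W$.

LEMMA 1. *A BFGS matrix formed from admissible pairs has norm $O(\sigma)$.*

*Suppose further that the stored pairs are admissible, that $G_W$ is defined for every tail $W$, and that $\mathbf s$ is parallel to no stored step. Let $\mathbf u$ range over a segment orthogonal to $\mathbf s$, of length at least $b/100$, on which $(\mathbf s,\mathbf u)$ is admissible. Then the segment contains two points at distance at least $c$ with the following property. For all $\mathbf u$ on the segment near either point, the update (3) of every $G_W$ is defined, and it has norm $O(\sigma)$ if $W$ is nonempty.*

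PROOF. For admissible pairs, $\|V\|\le9$, while $\vartheta$ and $\|\mathbf s\mathbf s^T/\mathbf s^T\mathbf u\|$ are at most $2\sigma/\kappa$. The first claim follows from (4).

For the second claim, put
$$G'=G_W-\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf u}.$$
This matrix does not depend on the point $\mathbf u$ of the segment, and $G'\mathbf u=G_W\mathbf u-\mathbf s$. It is nonzero. Indeed, if $W$ is empty, then $G_W$ has rank two. Otherwise, $G_W\mathbf u'=\mathbf s'$ for the last pair $(\mathbf s',\mathbf u')$ of $W$, and $\mathbf s'$ is not parallel to $\mathbf s$.

In an orthonormal basis whose first vector is $\mathbf s/\|\mathbf s\|$, we have $\mathbf u=(\zeta,r)$ with $\zeta\in[1/2,4]$ fixed and $|r|\le4$. Thus
$$\mathbf u^TG'\mathbf u=\zeta^2G'_{11}+2\zeta rG'_{12}+r^2G'_{22}.$$
Divide the segment evenly by $2m_c+4$ points. By Lagrange interpolation, the values of this polynomial at any three of them bound $\|G'\|$. Hence, for a suitable $c$, the inequality
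$$|\mathbf u^TG'\mathbf u|>c\|G'\|$$
fails at no more than two of the points. There are at most $m_c+1$ tails, so two points satisfy it for all tails. By continuity, so do the nearby points.

Let $\mathbf u^\perp$ be $\mathbf u$ rotated by a right angle. In two dimensions, (3) reads
$$G_+=\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf u}+G'-\frac{G'\mathbf u\mathbf u^TG'}{\mathbf u^TG'\mathbf u}
=\frac{\mathbf s\mathbf s^T}{\mathbf s^T\mathbf u}+\frac{\det G'}{\mathbf u^TG'\mathbf u}\,\mathbf u^\perp(\mathbf u^\perp)^T.$$
If $W$ is nonempty, then $G_W\mathbf u'=\mathbf s'$ shows that the smallest singular value of $G_W$ is at most $2\sigma/\kappa$. That of $G'$ is therefore at most $4\sigma/\kappa$, so $|\det G'|\le4\sigma\|G'\|/\kappa$. It follows that $\|G_+\|\le(2+64/c)\sigma/\kappa$. □

We say that the run is *regular at $k$* if the following conditions hold. All earlier line searches ended at their final trials with the prescribed labels, and the serious steps were exactly those of type S. The stored pairs are admissible, and $G_W$ is defined for every tail. Finally, at each iteration $j$ with $2\le j\le k$:

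- **(a)** $\|\hat D_j\|=O(\sigma)$, with the constant from Lemma 1, $D_j=\hat D_j+\varrho I$, and $\tilde\beta_j\le(7+\gamma)\varepsilon^2$.
- **(b)** $\|\boldsymbol\xi_m\|\in[0.99,1.01]$, and the angle of $-\boldsymbol\xi_m$ is within $0.6^\circ$ of $65^\circ$. Moreover, $\alpha_j\in[59^\circ,67^\circ]$, $h_j\ge2\sqrt\varepsilon$, and $h_j\le1/190$ if $j>m$.
- **(c)** The ray $\{\mathbf x_j+t\mathbf d_j\mid t>0\}$ contains no point queried before iteration $j$, and $\mathbf d_j$ is parallel to no earlier step.

The run is regular at $k=1$. If it is regular at $k$, then $q_k\ge2\varepsilon$, so the method does not stop. For $k\ge2$, the angle of $\mathbf d_k$ is $\alpha_k+O(\sigma)$, and

$$\|\mathbf d_k\|=\varrho h_k(1+o(1)),\qquad w_k=\varrho h_k^2(1+o(1)).\tag{6}$$

For $k=1$, the same formulas hold with $1$ in place of $\varrho$. In particular, $\theta_k\ge c$.

At a trial that is not final, the returned value is at least $F_i$, and $\mathbf d_k^T\boldsymbol\xi=-2\|\mathbf d_k\|<-\varepsilon_Rw_k$ by (6). Thus the tests in Steps 2 and 4 of Algorithm 2 both fail. The bound $t_A$ stays zero, and the next step size lies in $[\kappa t,(1-\kappa)t]$. The first trial has length at least $c\sqrt\varepsilon>\sigma/\kappa$, and the final trial is reached after $O(\log(1/\varepsilon))$ trials.

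LEMMA 2. *Suppose that the run is regular at an iteration $k$ of type A or B. For every $\ell$, the final trial gives a null step with $\beta_{k+1}\le(7+\gamma)\varepsilon^2$, and $\tilde{\boldsymbol\xi}_{k+1}$ is a rational function of $\ell$. For type A, $\tilde{\boldsymbol\xi}_{k+1}=\boldsymbol\xi(\ell)$. For type B, the angle moves in the prescribed direction, and*

$$h_{k+1}^{-2}=h_k^{-2}+\ell^{-2}+o(1),\qquad|\alpha_{k+1}-\alpha_k|=\arctan(h_k/\ell)+O(\sigma h_k).\tag{7}$$

PROOF. The returned value lies in $[F_i,F_i+5\|\mathbf s\|]$. Since $\|\boldsymbol\xi(\ell)\|\le2$ and $\|\mathbf s\|\le\varepsilon^2$, the bound on $\beta_{k+1}$ follows. Also, $\beta_{k+1}$ does not depend on $\ell$, because $\mathbf s^T\mathbf p_k=0$.

The product $\mathbf d_k^T\boldsymbol\xi(\ell)$ equals $-bw_k$ for type A and $0$ for type B. Since $\theta_kw_k\ge c\varepsilon$ and $b<\varepsilon_R$, the null step test holds.

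Write $\boldsymbol\xi=\boldsymbol\xi(\ell)$ and $h=h_k$. For type A, we have $\tilde{\boldsymbol\xi}_k=\boldsymbol\xi_m$ and $\boldsymbol\xi^T(\boldsymbol\xi_m-\boldsymbol\xi)\ge b/2$. By (a), it follows that $\boldsymbol\xi^TD_k(\boldsymbol\xi_m-\boldsymbol\xi)>\beta_{k+1}$. Hence the convex function $Q$ has its only minimum at $\lambda_2=1$.

For type B, we have $\tilde{\boldsymbol\xi}_k^TD_k\boldsymbol\xi=0$. Thus $Q(0,\lambda,1-\lambda)$ has the unique minimizer
$$\lambda=\frac{\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k+\tilde\beta_k-\beta_{k+1}}{\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k+\boldsymbol\xi^TD_k\boldsymbol\xi}=\lambda_0(1+O(\sigma)),\qquad\lambda_0=\frac{h^2}{h^2+\ell^2},$$
which is rational in $\ell$.

The vector $\mathbf p_k$ is within $O(\sigma)$ of a unit vector $\mathbf p$ orthogonal to $\tilde{\boldsymbol\xi}_k$. Therefore $\mathbf g=(1-\lambda)\tilde{\boldsymbol\xi}_k+\lambda\boldsymbol\xi$ is within $O(\sigma h^2)$ of
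$$\mathbf g_0=(1-\lambda_0)\tilde{\boldsymbol\xi}_k+\lambda_0\ell\mathbf p.$$
The point $\mathbf g_0$ is the foot of the altitude in a right triangle with legs $h$ and $\ell$. So $\|\mathbf g_0\|^{-2}=h^{-2}+\ell^{-2}$, and $\mathbf g_0$ makes the angle $\arctan(h/\ell)$ with $\tilde{\boldsymbol\xi}_k$. As $\sigma/h\to0$, the vector $\mathbf g$ satisfies (7).

It remains to exclude $\lambda_1>0$. The angle between $\mathbf g$ and $\boldsymbol\xi_m$ is below $10^\circ$, and $\sqrt\varepsilon\le\|\mathbf g\|\le1/190$. Hence
$$\mathbf g^TD_k\boldsymbol\xi_m\ge0.9\varrho\|\mathbf g\|>\mathbf g^TD_k\mathbf g+\bar\beta.$$
The left side is half the partial derivative of $Q$ in $\lambda_1$. The right side is the common value of the corresponding quantities for $\lambda_2$ and $\lambda_3$. By convexity, $(0,\lambda,1-\lambda)$ is the only minimizer on the simplex. □

Lemma 2 determines the course of a cycle $i\ge1$. After the step of type A, we have $0.98b\le h_{m+1}\le1/190$, and the angle is within $1.2^\circ$ of $65^\circ$. By (7), each step of type B increases $h^{-2}$ by between $1/5$ and $2$, and it changes the angle by between $h/3$ and $2h$ radians. The cycle therefore has two phases.

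- While $h>3\sqrt\varepsilon$, the angle stays in $[63^\circ,67^\circ]$. This phase lasts at least $1/(20\varepsilon)$ iterations.
- The angle then decreases, and it reaches $60^\circ$ within $O(\varepsilon^{-1/2})$ iterations. Meanwhile $h^{-2}\le1/(9\varepsilon)+O(\varepsilon^{-1/2})$, so $h$ stays above $2\sqrt\varepsilon$.

Thus null steps preserve (b). At an iteration $k$ of type S,

$$2\sqrt\varepsilon\le h_k\le3\sqrt\varepsilon,\qquad\alpha_k=60^\circ+O(\sqrt\varepsilon),\qquad\alpha_j\ge\alpha_k+h_k/3\quad(m\le j<k).\tag{8}$$

This also holds for $k=1$.

LEMMA 3. *Suppose that the run is regular at an iteration $k$ of type S in cycle $i$. Then the value returned at the final trial is its label $F_{i+1}$. For every $\ell$, this trial gives a serious step, and*
$$\sigma<\|\mathbf s_k\|\le\sigma/\kappa,\qquad F_i-F_{i+1}\le h_k\|\mathbf s_k\|\le3\sigma\sqrt\varepsilon/\kappa.$$

PROOF. The preceding trial was longer than $\sigma/\kappa$, which gives $\|\mathbf s_k\|>\sigma$. By (6) and (8), we have $\theta_k=1$ and $w_k\le9\varepsilon$, and
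$$F_i-F_{i+1}=\varepsilon_L\|\mathbf s_k\|\,w_k/\|\mathbf d_k\|\le h_k\|\mathbf s_k\|.$$

Put $\mathbf z_{i+1}=\mathbf z_i+\mathbf s_k$. To see that $\Phi(\mathbf z_{i+1})=F_{i+1}$, we must show that
$$F_j-F_{i+1}\le5\|\mathbf y-\mathbf z_{i+1}\|$$
for every point $\mathbf y$ with label $F_j$, $j\le i$.

Let $j=i$. If $\mathbf y$ is $\mathbf z_i$ or lies on the present search ray, its distance from $\mathbf z_{i+1}$ is at least $\kappa\|\mathbf s_k\|$. Otherwise, $\mathbf y$ lies on an earlier ray of this cycle. By (8), that ray makes an angle of at least $h_k/3-O(\sigma)\ge h_k/4$ with the present one. In both cases the distance is at least $h_k\|\mathbf s_k\|/5$, as required.

Let $j<i$. Measure angles as in cycle $j$, and let $\chi$ be the angle of the last direction of that cycle. By (8), all its rays have angles in $[\chi,68^\circ]$. Hence the affine function
$$\mathbf y\mapsto\mathbf e(\chi-90^\circ)^T(\mathbf y-\mathbf z_{j+1})$$
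is nonpositive at the points with label $F_j$.

The serious steps of cycles $j+1,j+3,\dots$ have angles $-60^\circ+O(\sqrt\varepsilon)$, and each increases this function by at least $\sigma/2$. The steps of cycles $j+2,j+4,\dots$ have angles $\chi+O(\sqrt\varepsilon)$, and each changes it by $O(\sigma\sqrt\varepsilon)$. At least half of the $i-j$ steps are of the first kind. Therefore $\|\mathbf y-\mathbf z_{i+1}\|\ge(i-j)\sigma/5$, whereas $F_j-F_{i+1}=O((i-j)\sigma\sqrt\varepsilon)$. This proves the claim about the value.

The descent test in Step 2 of Algorithm 2 now holds with equality. Moreover,
$$\mathbf v_k^T\boldsymbol\xi(\ell)=-\cos125^\circ+O(\sqrt\varepsilon)>1/2.$$
So $\beta\ge\mathbf s_k^T\boldsymbol\xi(\ell)>\sigma/2>\varepsilon_Aw_k$, and (2) holds. □

LEMMA 4. *If the run is regular at $k$, then $\ell$ can be chosen so that it is regular at $k+1$.*

PROOF. Lemmas 2 and 3 show that the line search ends as prescribed. They also give (b) and the bound on $\tilde\beta_{k+1}$. After a serious step, (b) follows from the formula for $\boldsymbol\xi(\ell)$, since the orientation of angles is reversed.

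The vector $\mathbf u_k=\boldsymbol\xi(\ell)-\boldsymbol\xi_m$ ranges over a segment orthogonal to $\mathbf s_k$, of length at least $b/100$. For all three types, $\|\mathbf u_k\|\le4$ and $\mathbf v_k^T\mathbf u_k\ge1/2$, so the pair is admissible. It is also eligible, because the left side of (5) is at least
$$\|\mathbf d_k\|/2-h_k\sigma/\kappa>0.$$
For types S and A the pair is stored without a further test. Thus the memory contains at least two pairs whenever an SR1 matrix is formed.

By (c), Lemma 1 applies. Let $\ell'$ and $\ell''$ correspond to its two points. For $\ell$ near either of them, all tail matrices remain defined and $\|\hat D_{k+1}\|=O(\sigma)$. This is also true if the monotonicity test cancels the update, since then $\hat D_{k+1}=\hat D_k$. The correction is therefore used, and (a) holds.

For these $\ell$, the direction $\mathbf d_{k+1}$ is given by one of at most two rational functions, according to whether the pair is stored. Each of them has the form
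$$\mathbf d(\ell)=-(\varrho I+O(\sigma))\tilde{\boldsymbol\xi}_{k+1}(\ell).$$
The angles of $\tilde{\boldsymbol\xi}_{k+1}(\ell')$ and $\tilde{\boldsymbol\xi}_{k+1}(\ell'')$ differ by at least $c\sqrt\varepsilon$ and by at most $2^\circ$. This follows from (7) for type B, and from the formula for $\boldsymbol\xi(\ell)$ otherwise. Since $\sigma=o(\sqrt\varepsilon)$, the vectors $\mathbf d(\ell')$ and $\mathbf d(\ell'')$ are not parallel.

Consequently, for any fixed $\mathbf a\ne\mathbf 0$, the rational function $\det[\mathbf a,\mathbf d(\ell)]$ is not identically zero and has finitely many zeros. Condition (c) forbids only finitely many directions $\mathbf a$, and they do not depend on $\ell$. Hence all but finitely many $\ell$ near $\ell'$ satisfy (c). □

THEOREM 5. *There is an absolute constant $c_0>0$ with the following property. Fix $n\ge2$, $L>0$, $\Delta>0$, and all parameters of Algorithms 1 and 2 except $\varepsilon$. For every sufficiently small $\varepsilon$ and all deterministic step size rules, there is an $L$-Lipschitz function $f\in C^\infty(\mathbb R^n)$, with bounded level sets and $f(\mathbf x_1)-\min f\le\Delta$, on which Algorithm 1 completes at least*
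$$c_0\,\kappa\,\Delta L^3\varepsilon^{-5/2}$$
*iterations without stopping. In these iterations, $(\varrho/2)I\preceq D_k\preceq2I$, and each line search uses $O(\log(1/\varepsilon))$ evaluations.*

PROOF. Suppose first that $L=30$. By Lemma 4, we can run the oracle for $\lfloor\kappa\Delta/(6\sigma\sqrt\varepsilon)\rfloor$ cycles. By Lemma 3, all labels are at least $-\Delta/2$. Every cycle except the first has at least $1/(20\varepsilon)$ iterations, so the total is at least
$$\frac{\kappa\Delta}{130\,\sigma\,\varepsilon^{3/2}}.$$
The bounds on $D_k$ follow from (a) and $D_1=I$. On the orthogonal complement of the plane, $D_k$ is a multiple of the identity between $\varrho I$ and $2I$.

By (c), the queried points $\mathbf y_j$ are distinct. Let $\mathbf g_j$ be the returned gradients, so that $\|\mathbf g_j\|\le2$. Let $B$ be a ball containing all the points, and let $\Phi$ be formed from all the labels. The function
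$$\Psi(\mathbf x)=\max\{\Phi(\mathbf x),\ -\Delta/2+\operatorname{dist}(\mathbf x,B)\}$$
is coercive and $5$-Lipschitz, and it takes the returned values at the points $\mathbf y_j$.

Choose $0<r\le\Delta/18$ so that the balls of radius $r$ about the $\mathbf y_j$ are disjoint. Mollify $\Psi$ to get a smooth $5$-Lipschitz function $\Psi_r$ with $|\Psi_r-\Psi|\le r$. Let $\phi:\mathbb R^n\to[0,1]$ be a smooth function supported in the unit ball, equal to one near the origin, with $\|\nabla\phi\|\le2$. Put
$$f(\mathbf x)=\Psi_r(\mathbf x)+\sum_j\phi\Big(\frac{\mathbf x-\mathbf y_j}{r}\Big)\Big[\Psi(\mathbf y_j)-\Psi_r(\mathbf y_j)+(\mathbf g_j-\nabla\Psi_r(\mathbf y_j))^T(\mathbf x-\mathbf y_j)\Big].$$
On its ball, each bracket has modulus at most $8r$ and gradient of norm at most $7$. Hence $\|\nabla f\|\le5+7+16<30$ and $f\ge-\Delta/2-9r\ge-\Delta$.

The function $f$ is coercive and reproduces all answers of the oracle. Since the rules are deterministic, it produces the same iterations. Taking $\sigma=9\varepsilon$ proves the theorem for $L=30$.

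For general $L$, put $\Lambda=L/30$. Running the method on $f$ is equivalent to running it on $\mathbf x\mapsto\Lambda^{-2}f(\Lambda\mathbf x)$ with the parameters $\varepsilon/\Lambda^2$, $C/\Lambda$, and $\gamma\Lambda^{\omega-2}$. The matrices are unchanged, and $\Delta$ becomes $\Delta/\Lambda^2$. The count above does not involve $C$ or $\gamma$, so it is multiplied by $\Lambda^3$. □

## 4 Complexity Analysis

We now show that the exponent in Theorem 5 is the right one for runs with bounded matrices. The counting follows the pattern of [7, 11], and the estimate for null steps is a form of Lemma 9 of [8].

We assume that there are constants $0<\mu\le1\le M$ such that, in the iterations considered,

$$0\preceq D_k\preceq MI,\qquad\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k\ge\mu\|\tilde{\boldsymbol\xi}_k\|^2.\tag{9}$$

This is an assumption on the run, and we do not claim that Algorithm 1 always ensures it. The runs in Theorem 5 satisfy it with $\mu=\varrho/2$ and $M=2$.

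THEOREM 6. *Let $f$ be $L$-Lipschitz with $f(\mathbf x_1)-\inf f\le\Delta$. Suppose that Algorithm 1 completes $N$ iterations without stopping and that (9) holds in them. For sufficiently small $\varepsilon$,*
$$N\le K\Delta L^2(L+\gamma)\,\varepsilon^{-5/2},$$
*where $K$ depends only on $\mu$, $M$, $\varepsilon_L$, $\varepsilon_A$, and $\varepsilon_R$. The threshold on $\varepsilon$ is independent of $n$ and of the particular $f$.*

PROOF. By (9), $w_k\ge2\mu q_k$. Since the method does not stop, $w_k\ge\eta:=\mu\varepsilon$.

Consider a null step. Its test and $\theta_k\le1$ give $\beta_{k+1}+\tilde{\boldsymbol\xi}_k^TD_k\boldsymbol\xi_{k+1}\le\varepsilon_Rw_k$. Also, $\tilde{\boldsymbol\xi}_k^TD_k\tilde{\boldsymbol\xi}_k+\tilde\beta_k\ge w_k/2$. Hence
$$Q(0,\lambda,1-\lambda)\le w_k-(1-2\varepsilon_R)\lambda w_k+4ML^2\lambda^2.$$
Comparison with $Q(1,0,0)$ shows that $2\tilde\beta_j\le ML^2$ for all $j\le N$, so $w_k\le2ML^2$. We may therefore take $\lambda=(1-2\varepsilon_R)w_k/(8ML^2)$, which gives
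$$\min Q\le w_k-aw_k^2,\qquad a=\frac{(1-2\varepsilon_R)^2}{16ML^2}.$$

Call iteration $k+1$ *monotone* if it follows a null step and $\tilde{\boldsymbol\xi}_{k+1}^T(D_{k+1}-D_k)\tilde{\boldsymbol\xi}_{k+1}\le0$. In that case $w_{k+1}\le\min Q$, so $1/w_{k+1}\ge1/w_k+a$. Thus at most $1/(a\eta)$ consecutive iterations are monotone.

By the monotonicity test, an iteration can fail to be monotone only in the following cases:

- it is the first or second iteration of a cycle;
- the correction is switched on, which happens at most once later in the cycle;
- the memory has just grown, which happens at most $m_c$ times in the run.

If $S$ is the number of serious steps, then
$$N\le(3S+3+m_c)\Big(1+\frac1{a\eta}\Big).\tag{10}$$

Next consider a serious step. By (9), $\|\mathbf d_k\|^2\le Mw_k$. For $\eta\le C^2/M$, this gives
$$\theta_kw_k\ge\min\{w_k,\,C\sqrt{w_k/M}\}\ge\eta.$$
The decrease in $f$ is at least $\varepsilon_L\theta_ktw_k=\varepsilon_L\|\mathbf s_k\|w_k/\|\mathbf d_k\|$, and therefore at least
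$$\varepsilon_L\max\{t\eta,\ \|\mathbf s_k\|\sqrt{\eta/M}\}.\tag{11}$$
If $t<t_{min}$, then (2) yields
$$\varepsilon_A\eta<\beta\le2L\|\mathbf s_k\|+\gamma\|\mathbf s_k\|^\omega,$$
so $\|\mathbf s_k\|\ge\min\{1,\varepsilon_A\eta/(2L+\gamma)\}$. For small $\varepsilon$, every serious step thus gains at least
$$\frac{\varepsilon_L\varepsilon_A\,\eta^{3/2}}{(2L+\gamma)\sqrt M}.$$
The total gain is at most $\Delta$. This bounds $S$, and (10) completes the proof. □

In Lemma 3, the short serious steps are admitted by the linearization error in $\beta$. We now remove that term from the test and replace (2) by

$$t\ge t_{min}\qquad\text{or}\qquad\gamma\|\mathbf s\|^\omega>\varepsilon_A\theta w.\tag{12}$$

Everything else, including the use of $\beta$ in null steps and in aggregation, is unchanged.

For termination of the line search we use the customary semismoothness hypothesis [2, 15]. It requires that, for all $\mathbf x$ and $\mathbf d$, all $t_j\downarrow0$, and all $\boldsymbol\xi_j\in\partial f(\mathbf x+t_j\mathbf d)$,

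$$\limsup_{j\to\infty}\boldsymbol\xi_j^T\mathbf d\ \ge\ \liminf_{j\to\infty}\frac{f(\mathbf x+t_j\mathbf d)-f(\mathbf x)}{t_j}.\tag{13}$$

THEOREM 7. *Let (2) be replaced by (12).*

(i) *If $f$ is locally Lipschitz and satisfies (13), then every line search with $w>0$ is finite.*

(ii) *Under the hypotheses of Theorem 6, $N=O(\varepsilon^{-\max\{2,\,3/2+1/\omega\}})$. If $\gamma=0$, then $N=O(\varepsilon^{-2})$ for every $\omega$.*

(iii) *If $\gamma>0$ and $1\le\omega<2$, then Theorem 5 holds with the count replaced by $c\,\varepsilon^{-3/2-1/\omega}$, where $c>0$ is independent of $\varepsilon$.*

PROOF. (i) Suppose that the search is infinite, and put
$$\psi(t)=f(\mathbf x+t\theta\mathbf d)-f(\mathbf x)+\varepsilon_T\theta tw.$$
The first trial is not accepted, so $\psi(t_A)\le0<\psi(t_U)$ from then on. The intervals $[t_A,t_U]$ shrink to a point $t^*$ with $\psi(t^*)=0$.

Every positive $t_A$ passes the descent test and hence violates (12). Therefore
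$$t^*\le t_{min}<1,\qquad\gamma(t^*\theta\|\mathbf d\|)^\omega\le\varepsilon_A\theta w.$$

Infinitely many trials $t_j\downarrow t^*$ have $\psi(t_j)>0$. Apply (13) at $\mathbf x+t^*\theta\mathbf d$. Along a subsequence, $\theta\mathbf d^T\boldsymbol\xi_j$ converges to some $p\ge-\varepsilon_T\theta w$. The corresponding linearization errors converge to $t^*(p+\varepsilon_T\theta w)$, which lies in $[0,\,p+\varepsilon_T\theta w]$. Hence
$$\lim_j(-\beta_j+\theta\mathbf d^T\boldsymbol\xi_j)\ge\min\{-\varepsilon_T\theta w,\ p-\varepsilon_A\theta w\}\ge-(\varepsilon_T+\varepsilon_A)\theta w>-\varepsilon_R\theta w.$$
Step 3 jumps only finitely often, so Step 4 eventually ends the search. This is a contradiction.

(ii) Estimates (10) and (11) remain valid. If $\gamma=0$, every serious step has $t\ge t_{min}$. Otherwise, it has $t\ge t_{min}$ or $\|\mathbf s_k\|>(\varepsilon_A\eta/\gamma)^{1/\omega}$. By (11), $S=O(\varepsilon^{-1})$ in the first case and $S=O(\varepsilon^{-1}+\varepsilon^{-1/2-1/\omega})$ in the second. Now apply (10).

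(iii) In Section 3, take $\sigma=\max\{9\varepsilon,(9\varepsilon/\gamma)^{1/\omega}\}$, which is $o(\sqrt\varepsilon)$. Test (2) was used only at the end of the proof of Lemma 3. There we now have $\gamma\|\mathbf s_k\|^\omega>9\varepsilon\ge w_k$, so (12) holds. The count $\kappa\Delta/(130\sigma\varepsilon^{3/2})$ and the rescaling in the proof of Theorem 5 give the claim. □

Part (ii) counts iterations. It does not bound the number of evaluations within a line search, which the modification may increase.

## 5 Conclusion

With deterministic step size rules, no iteration bound of order better than $\varepsilon^{-5/2}$ holds for the limited memory bundle method on Lipschitz functions. This is so already for smooth functions of two variables, and the constant in the lower bound does not deteriorate as the memory grows. For runs with bounded matrices the order is exact. When $\omega\ge2$, replacing (2) by (12) saves at least a factor of order $\varepsilon^{-1/2}$ in the worst-case number of iterations of such runs.

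Our functions depend on $\varepsilon$, and neither their level sets nor their second derivatives are bounded uniformly in $\varepsilon$. We leave open the exact order on a fixed bounded region, the effect of randomized step size rules, and whether the bound $O(\varepsilon^{-2})$ for the modified method is attained in the plane.
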